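\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{observation}{Observation}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Vector Unbiased Estimates Beyond the Barankin Bound}
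\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient conditions are obtained for unbiased estimation when only a first moment is required, the case that Barankin's theory leaves out. Let a signal from a compact semialgebraic set be observed in Gaussian noise. Every smooth function of the signal has an unbiased estimator if and only if each open face of the convex hull of the set contains finitely many signals. For a compact subanalytic set, every positive continuous function has a non-negative unbiased estimator if and only if the signals are in convex position. In that case the estimable functions are exactly the differences of lower semicontinuous functions. The second result also covers Poisson and Gaussian covariance models. In particular, the phase and frequency of a tone of known amplitude have exactly unbiased estimators at every signal to noise ratio, although their Barankin bound is infinite.
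\end{abstract}

\section{Introduction}
The question considered is whether a vector function $g$ of the parameter of a family $\PP_\theta$ can be estimated without bias from a fixed sample, that is, whether some integrable $\psi$ satisfies $\int\psi\,d\PP_\theta=g(\theta)$ for every $\theta$. Barankin \cite{Bar}, see also Stein \cite{St}, decided this for scalar $g$ when $\psi$ must also have a finite moment of order $r>1$ at a given parameter. Cernuschi-Fr\'{\i}as \cite{CF} gave the vector theory for $r=2$: if the likelihood ratios are square integrable, a solution with finite covariance exists exactly when the Barankin bound matrices are bounded above. The question with no moment condition is posed there as the Basic Problem, \cite{CF} Problem 2.1, and is then set aside. It is the endpoint $r=1$, where Barankin's duality fails because bounded sets of $L_1$ need not be relatively weakly compact.

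For constrained signals in Gaussian noise the known results are largely negative. The Barankin bound is infinite in common models \cite{TWT}, see also \cite{AD}. Estimators confined to a compact parameter set are biased \cite{SLS}. Peters and Kay \cite{PK} state that the phase of a sinusoid has no unbiased estimator.

It is shown here that at $r=1$ existence is governed by the faces of the convex hull of the signal set. Theorem \ref{thm:main1} determines the semialgebraic Gaussian models in which the Basic Problem is solvable for every smooth $g$. Theorem \ref{thm:main2} solves it for every $g$, smooth or not, when the signals are in convex position. It follows that the phase and frequency of a tone of known amplitude, and the locations of point sources of known intensities, have exactly unbiased estimators. So for known amplitude, a non-existence statement such as that of \cite{PK} needs some restriction on the estimator beyond integrability. These are existence results. In Gaussian noise the estimators can have no moment of order $r>1$ unless $g$ extends to an entire function.

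Several tools are borrowed. Ideals of holomorphic functions were applied to curved exponential families by Linnik and his school \cite{Lin}. Smooth interpolation on boundary sets by correcting an almost analytic extension is classical for strictly pseudoconvex domains, see Hakim and Sibony \cite{HS}. Bharali \cite{Bh} treats continuous interpolation in convex domains with real analytic boundary. The domain needed here is a tube whose boundary may have corners and contain complex lines, and the interpolation set may be singular. Its treatment uses H\"ormander's Koszul complex argument \cite{Ho} and a contour deformation of the kind used in \cite{BCT}. The second theorem uses Macbeath regions as in \cite{ELR}, sums of peak functions over a net as in \cite{Low}, and successive approximation from below as in \cite{KO}. Series of corrections also underlie debiasing with a random number of observations \cite{RG,JT}, whereas here the sample is fixed.

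In Section \ref{sec:form} the problem is formalized, and in Section \ref{sec:nec} the obstructions are derived. In Section \ref{sec:fa} estimators are represented by holomorphic functions on a tube. In Section \ref{sec:int} an interpolation theorem is proved for these functions. In Section \ref{sec:pos} non-negative estimators are constructed. In Section \ref{sec:main} the equivalent conditions are collected and applied.

\section{Formalization of the estimation problem}\label{sec:form}
\subsection{Measure theoretic setup}
Let $m$ be a $\sigma$-finite Borel measure on $\R^d$ with closed support $V$, and let $\kappa(s)=\log\int e^{\ip{s,v}}dm(v)$. Let $S$ be a compact set with at least two points, contained in the interior of $\{\kappa<\infty\}$. Its elements are called \emph{signals}. The observation $X$ has law
\[
d\PP_s(v)=e^{\ip{s,v}-\kappa(s)}\,dm(v),\qquad s\in S .
\]
In the \emph{Gaussian case} $m$ is the standard normal law, so that $X\sim N(s,I)$. A known noise covariance and repeated observations reduce to this case by sufficiency and a linear change of variables. If a model is given by a one-to-one map $\theta\mapsto s(\theta)$, functions of $\theta$ are regarded as functions on $S$.

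The laws $\PP_s$ are equivalent, and by Scheff\'e's lemma they are continuous in total variation. Hence $s\mapsto\E_s\psi$ is continuous for bounded $\psi$, and lower semicontinuous (l.s.c.) for $\psi\ge0$.

\begin{definition}
A Borel function $\psi:\R^d\to\R^{d_P}$ is an unbiased estimator of $g:S\to\R^{d_P}$ if $\E_s|\psi|<\infty$ and $\E_s\psi=g(s)$ for all $s\in S$. If one exists, $g$ is called \emph{estimable}.
\end{definition}

A vector function is estimable if and only if its components are. The pairing $\ip{\cdot,\cdot}$ is extended bilinearly to $\CC^d$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Basic hypotheses}
The two main theorems use different hypotheses.

\begin{hypothesis}\label{hyp:G}
The model is Gaussian and $S$ is semialgebraic.
\end{hypothesis}

\begin{hypothesis}\label{hyp:E}
The set $S$ is subanalytic. There is a closed convex semialgebraic cone $\Gamma$ with non-empty interior such that $V\subseteq\Gamma$ and $\sup_{v\in\Gamma}\dist(v,V)<\infty$.
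\end{hypothesis}

Hypothesis \ref{hyp:G} covers signals that are polynomials or trigonometric polynomials in the parameters. Hypothesis \ref{hyp:E} covers any real analytic signal on a compact box of parameters. Its cone is $\R^d$ in the Gaussian case, the positive orthant for independent Poisson counts, and the cone of non-negative definite matrices for a non-singular Wishart matrix.

\begin{observation}
The following standard facts are used, see \cite{BCR,DM}.
\begin{itemize}
\item[(F1)] A set defined by a first order formula from semialgebraic sets is semialgebraic. The same holds for globally subanalytic sets, which include the semialgebraic and the compact subanalytic ones. A positive function of $\eps$ in either class is asymptotic to some $c\eps^q$ as $\eps\to0$.
\item[(F2)] (\L ojasiewicz inequality.) Let $u,w$ be continuous semialgebraic functions on a compact semialgebraic set, with $w=0$ wherever $u=0$. Then $|w|^L\le C|u|$ for some integer $L\ge1$.
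\item[(F3)] After a permutation of coordinates, a semialgebraic set of dimension $j$ contains the graph of an analytic semialgebraic map on an open subset of $\R^j$. Its complex Zariski closure is a complex manifold of dimension $j$ outside an algebraic subset of smaller dimension.
\item[(F4)] (Wing lemma, \cite{BCR} Section 9.7.) Let $N\subset\CC^j\setminus\R^j$ be semialgebraic, and let its closure contain a non-empty open subset of $\R^j$. Then there are a non-empty open $U\subset\R^j$ and a real analytic map $w:(-1,1)\times U\to\CC^j$ with $w(0,t)=t$, and $w(r,t)\in N$ for $r>0$.
\end{itemize}
\end{observation}

\subsection{Geometric conditions}
Let $K=\conv S$. A \emph{face} of $K$ is a convex subset $F$ that contains every segment of $K$ whose relative interior meets $F$. The set $K$ itself is a face. Each face is the intersection of $K$ with an affine subspace. The relative interiors of the faces, called \emph{open faces}, form a partition of $K$.

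\begin{definition}
The set $S$ satisfies the \emph{finite face condition} if every open face of $K$ contains finitely many signals.
\end{definition}

\begin{definition}
Under Hypothesis \ref{hyp:E}, let $\Gamma^*=\{b:\ip{b,v}\ge0\ \forall v\in\Gamma\}$. The set $S$ is in \emph{convex position} if no $s\in S$ belongs to $\conv(S\setminus\{s\})-\Gamma^*$.
\end{definition}

In the Gaussian case $\Gamma^*=\{0\}$, so convex position means that every signal is an extreme point of $K$. This implies the finite face condition. Three collinear points show that the converse fails.

\subsection{The Main Problem}
\begin{problem}[Main Problem]
Determine the signal sets for which every smooth function is estimable, and those for which every positive continuous function has a non-negative unbiased estimator. For the latter, find all the estimable functions.
\end{problem}

The answers are Theorems \ref{thm:main1} and \ref{thm:main2}.

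\section{Necessary conditions}\label{sec:nec}
\begin{lemma}\label{lem:analytic}
In the Gaussian case let $\E_s|\psi|<\infty$ for all $s\in S$. Then
\begin{equation}\label{eq:mean}
f(z)=e^{-\ip{z,z}/2}\int\psi(v)\,e^{\ip{v,z}}\,dm(v)
\end{equation}
converges absolutely for $\re z\in K$, and $f(s)=\E_s\psi$ on $S$. For each open face $F^\circ$, $f$ is holomorphic on the set where $\re z\in F^\circ$ and $\im z$ is parallel to $F^\circ$. If $\E_{s_0}|\psi|^r<\infty$ for one signal $s_0$ and one $r>1$, then $f$ is entire.
\end{lemma}
\begin{proof}
The function $x\mapsto\int|\psi|e^{\ip{v,x}}dm$ is convex and finite on $S$. So it is finite on $K$ and locally bounded on each open face, and Morera's theorem gives holomorphy. The last claim follows from H\"older's inequality, since all moments of $e^{\ip{X,z-s_0}}$ under $\PP_{s_0}$ are locally bounded in $z$.
\end{proof}

\begin{lemma}\label{lem:rational}
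Assume Hypothesis \ref{hyp:G}. If the finite face condition fails, then $g(x)=(|x-x_0|^2+\eps^2)^{-1}$ is not estimable for some $x_0\in S$ and some $\eps>0$.
\end{lemma}
\begin{proof}
Let $F^\circ$ be an open face with $S\cap F^\circ$ infinite. By (F3) this set contains a non-constant analytic arc $\gamma$. Put $x_0=\gamma(0)$. On a small complex disc about $0$, $\gamma$ is holomorphic, $\re\gamma\in F^\circ$, and $\im\gamma$ is parallel to $F^\circ$. The function $q=\ip{\gamma-x_0,\gamma-x_0}$ is not constant and vanishes at $0$, so for small $\eps$ it takes the value $-\eps^2$ in the disc. If $g$ were estimable, Lemma \ref{lem:analytic} would give a holomorphic function $u$ with $(q+\eps^2)u=1$ on the real diameter, and hence on the disc. This is impossible.
\end{proof}

\begin{lemma}\label{lem:dom}
Assume Hypothesis \ref{hyp:E}. If $S$ is not in convex position, there are a signal $s$, signals $s_1,\dots,s_{d+1}$ different from $s$, and a constant $C$ such that $\E_s|\psi|\le C\max_i\E_{s_i}|\psi|$ for all $\psi$.
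\end{lemma}
\begin{proof}
By Carath\'eodory's theorem some signal has the form $s=\sum_{i=1}^{d+1}a_is_i-b$, with convex weights $a_i$, signals $s_i\ne s$, and $b\in\Gamma^*$. Then $e^{\ip{s,v}}\le\sum_ia_ie^{\ip{s_i,v}}$ on $V$. Multiply by $|\psi|$ and integrate.
\end{proof}

\begin{observation}
An elementary example shows that analyticity can indeed fail along extreme points. Let $s=ae^{i\theta}\in\R^2$ with $a$ known, and write $X=Re^{i\Phi}$. The law of $R$ does not depend on $\theta$, and $\E_\theta[e^{ik\Phi}\mid R]=e^{ik\theta}\lambda_k(R)$, where the Bessel ratio $\lambda_k(R)=I_k(aR)/I_0(aR)$ tends to $1$ as $R\to\infty$. Choose $r_k$ with $\lambda_k\ge1/2$ beyond $r_k$. Then
\[
\psi_k=\frac{e^{ik\Phi}\,1\{R>r_k\}}{\lambda_k(R)\,\PP(R>r_k)}
\]
is unbiased for $e^{ik\theta}$, and $\E_\theta|\psi_k|\le2$. So every absolutely convergent Fourier series in $\theta$ is estimable. In general there is neither a symmetry nor an ancillary statistic to use.
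\end{observation}

\section{Functional analysis setup}\label{sec:fa}
In this section and the next, Hypothesis \ref{hyp:G} holds and $K$ has non-empty interior. This loses nothing, because $X$ may be replaced by its orthogonal projection on the affine hull of $S$.

\subsection{Functions on the tube}
Let $T=\{x+iy:x\in K,\ y\in\R^d\}$. Call $\cE^k$ the space of complex $C^k$ functions on $T$ whose derivatives of order at most $k$ are $O((1+|y|)^{-k})$. A differential form is in $\cE^k$ if its coefficients are. A function on $T$ is called holomorphic if $\db f=0$. A function is \emph{$k$-flat} on a set if all its derivatives of order at most $k$ vanish there.

\begin{lemma}\label{lem:dbar}
For every $k>d$ there is $k'$ with the following properties.
\begin{enumerate}
\item Every holomorphic $f\in\cE^{k'}$ has the form $f(z)=\int\rho(v)e^{\ip{v,z}}dv$, where $\rho$ is continuous and $|\rho(v)|e^{\ip{v,x}}\le C(1+|v|)^{-k}$ for all $x\in K$.
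\item If $w\in\cE^{k'}$ is a $(0,q)$-form with $q\ge1$ and $\db w=0$, then $w=\db u$ for some $u\in\cE^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\widehat u(x,v)=(2\pi)^{-d}\int u(x+iy)e^{-i\ip{v,y}}dy$, and use the notation $\cE^l$ also for functions of $(x,v)$. Integration by parts shows that this transform and its inverse map $\cE^{2l+d+1}$ into $\cE^l$. The transform turns $2\,\partial/\partial\bar z_j$ into $\partial/\partial x_j-v_j$. So, identifying $d\bar z_j$ with $dx_j$, it turns $2\db$ into
\[
D=e^{\ip{v,x}}\,d_x\,e^{-\ip{v,x}} .
\]
If $\db f=0$, then $\widehat f(x,v)=\rho(v)e^{\ip{v,x}}$, and Fourier inversion gives item 1.

For item 2 let $a=a(v)\in K$ be the point of Lemma \ref{lem:bary}, and let $\iota$ denote contraction with a vector. Define
\[
(H\omega)(x,v)=\int_0^1t^{q-1}e^{(1-t)\ip{v,x-a}}\;\iota_{x-a}\,\omega\bigl(a+t(x-a),v\bigr)\,dt .
\]
This is the Poincar\'e homotopy of $K$ with center $a$, conjugated by $e^{\ip{v,x}}$. Hence $DH\omega=\omega$ whenever $D\omega=0$. By Lemma \ref{lem:bary} the exponential is at most $e^d$, and its derivatives of order $l$ in $(x,v)$ are $O((1+|v|)^l)$. So $H$ maps $\cE^{2l}$ into $\cE^l$. Take $\widehat u=2H\widehat w$.
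\end{proof}

\subsection{Holomorphic correction on an algebraic set}
\begin{lemma}\label{lem:koszul}
Let $Y\subseteq T$ be the set of common zeros in $T$ of polynomials $p_1,\dots,p_n$ in $z$, and assume that $Y$ meets $K$. For every $k$ there is $k'$ such that the following holds. If $G\in C^{k'}(T)$ vanishes for $|y|\ge1$ and $\db G$ is $(k'-1)$-flat on $Y$, then there is a holomorphic $f\in\cE^k$ such that $f-G$ is $k$-flat on $Y$.
\end{lemma}
\begin{proof}
Replace each $p_i$ by $p_i^{k+1}$. It then suffices to find a holomorphic function $f=G-\sum_ip_i\phi_i$ with $\phi_i,\ p_i\phi_i\in\cE^k$.

Consider forms with values in the exterior algebra of $\CC^n$. Let $\iota_p$ be contraction of the values with $p=(p_1,\dots,p_n)$, and let $\beta=\bar p/|p|^2$ on $T\setminus Y$. Then
\[
\iota_p\db=\db\iota_p,\qquad\iota_p^2=0,\qquad\iota_p(\beta\wedge\omega)=\omega-\beta\wedge\iota_p\omega .
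\]
Define $w_0=\db G$, and for $1\le j\le d$ put $h_j=\beta\wedge w_{j-1}$ and $w_j=\db h_j$. Thus $h_j$ is a $(0,j)$-form with values in $\Lambda^j\CC^n$. We have $\iota_pw_0=0$. If $\iota_pw_{j-1}=0$, then $\iota_ph_j=w_{j-1}$, and so $\iota_pw_j=\db w_{j-1}=0$. Hence $\iota_ph_j=w_{j-1}$ for all $j$.

These forms vanish outside the compact convex set $T_1=T\cap\{|y|\le1\}$. On $T_1$, (F2) gives $\dist(z,Y\cap T_1)^L\le C|p(z)|$. Fix $l$. A derivative of $h_j$ of order at most $l$ is a sum of derivatives of $\db G$ of order at most $l+d$, multiplied by factors that are $O(|p|^{-2d-l})$. By Taylor's formula those derivatives of $\db G$ are $O(|p|^{(k'-1-l-d)/L})$. For $k'$ large all the products are therefore $O(|p|^2)$. So $h_j$, extended by zero on $Y$, belongs to $\cE^l$, and the identities above hold on $T$.

Now set $u_{d+1}=0$, and for $j=d,\dots,1$ solve
\[
\db u_j=h_j-\iota_pu_{j+1}
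\]
by Lemma \ref{lem:dbar}. The right side is $\db$-closed. For $j=d$ this holds by degree, and for $j<d$ its $\db$ equals $w_j-\iota_p(h_{j+1}-\iota_pu_{j+2})=0$. Multiplication by a polynomial lowers the index of $\cE^l$ by at most its degree. So if $l$ was chosen large enough, all $d$ steps can be carried out and give $u_1,\ \iota_pu_1\in\cE^k$. Finally $f=G-\iota_pu_1$ satisfies $\db f=w_0-\iota_ph_1=0$.
\end{proof}

\section{Interpolation theorem}\label{sec:int}
\subsection{The Theorem}
\begin{theorem}\label{thm:interp}
Assume the finite face condition, and let $Z\subseteq S$ be compact and semialgebraic. For every $k$ there is $k'$ such that, for each $g\in C^{k'}(K)$, there is a holomorphic $f\in\cE^k$ for which $f|_K-g$ is $k$-flat on $Z$.
\end{theorem}

Lemma \ref{lem:koszul} prescribes values on a whole algebraic set, which may contain non-real points of $T$ arbitrarily close to $Z$. The main step is to show that this happens only along a part of $Z$ of smaller dimension.

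\subsection{Proof of the interpolation theorem}
\subsubsection{Separation of $Z$ from its complexification}
\begin{lemma}\label{lem:isol}
Assume the finite face condition. Let $Z\subseteq S$ be non-empty, compact and semialgebraic, and let $Y$ be the intersection of $T$ with the complex Zariski closure of $Z$. Then $Z'=Z\cap\overline{Y\setminus Z}$ is empty or has dimension smaller than $Z$.
\end{lemma}
\begin{proof}
Let $j=\dim Z$. If $j=0$, then $Y=Z$ and $Z'$ is empty. Suppose that $j\ge1$ and $\dim Z'=j$.

a) \emph{A wing inside the tube.} By (F3), $Z'$ contains an analytic semialgebraic graph $\gamma(t)$, $t\in\R^j$, through a point at which the Zariski closure is a complex manifold of dimension $j$. Extend $\gamma$ holomorphically to a small ball $\Delta\subset\CC^j$ with real center. By the identity theorem the extension maps into the Zariski closure. The dimensions agree, so it parametrizes the Zariski closure near that point. Real points of $\Delta$ are mapped into $Z'$. Hence the semialgebraic set
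\[
N=\{\zeta\in\Delta\setminus\R^j:\gamma(\zeta)\in T\}
\]
has $\Delta\cap\R^j$ in its closure.

Finitely many sets of the form $N_\omega=\{\zeta\in N:\ip{\omega,\im\zeta}\ge|\im\zeta|/2\}$, with $\omega$ a real unit vector, cover $N$. The closure of one of them contains a non-empty open subset of $\R^j$. Let $w(r,t)$ be a wing in this $N_\omega$, given by (F4). Translate the parameter so that $0\in U$.

Let $x_0=\gamma(0)$, and let $F$ be the face that has $x_0$ in its relative interior. By the finite face condition, $x_0$ is isolated in $S\cap F$. Choose a closed ball $B=\{|t|\le R\}\subset U$, with $R\le1$, such that $\gamma(t)\notin F$ for $t\in B\setminus\{0\}$. By (F2),
\begin{equation}\label{eq:loj}
\dist(\gamma(t),F)\ge c|t|^L\qquad\forall t\in B .
\end{equation}
Choose $r_0>0$ such that $|w(r,t)-t|\le R/4$ on $[0,r_0]\times B$.

b) \emph{Peak functions.} For large $n$, apply Lemma \ref{lem:peak} with $\Lambda=n^{L+1}$ to obtain a vector $v_n$ of size polynomial in $n$. Put $b_n(z)=e^{\ip{v_n,z-x_0}}$. Then $|b_n|\le e$ on $T$, and $b_n>0$ on $K$. By (\ref{eq:loj}) and the bound on $|v_n|$, there is a fixed $M\ge1$ such that, for $t\in B$,
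\begin{equation}\label{eq:peak}
b_n(\gamma(t))\le e^{1-cn}\ \text{ if }|t|\ge1/n,\qquad
b_n(\gamma(t))\ge e^{-1}\ \text{ if }|t|\le n^{-M}.
\end{equation}
Let $\chi(\zeta)=i\ip{\omega,\zeta}-\ip{\zeta,\zeta}$, and define
\[
J_n=\int_Bb_n(\gamma(t))\,e^{n\chi(t)}\,dt .
\]
For real $|t|\le1/n$ we have $\re e^{n\chi(t)}\ge e^{-1}\cos1>0$, and $|e^{n\chi(t)}|\le1$ on $B$. So (\ref{eq:peak}) gives
\begin{equation}\label{eq:lower}
\re J_n\ge cn^{-Mj}-Ce^{-cn}.
\end{equation}

c) \emph{Deformation of the contour.} The holomorphic form $b_n(\gamma(\zeta))e^{n\chi(\zeta)}d\zeta_1\wedge\dots\wedge d\zeta_j$ is closed. Pull it back by $w$ and apply Stokes' theorem on $[0,r_0]\times B$. This expresses $J_n$ by integrals over the top $\{r_0\}\times B$ and the side $[0,r_0]\times\partial B$. There $\gamma\circ w\in T$, so $|b_n|\le e$. Writing $w=\tau+i\eta$, we have $|\eta|\le1/4$ and $\ip{\omega,\eta}\ge|\eta|/2$. Hence
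\[
\re\chi(w)=-\ip{\omega,\eta}+|\eta|^2-|\tau|^2\le-|\eta|/4-|\tau|^2 .
\]
On the top $\eta\ne0$, and on the side $|\tau|\ge3R/4$. By compactness $\re\chi(w)\le-c$ on both. Therefore $|J_n|\le Ce^{-cn}$, which contradicts (\ref{eq:lower}) for large $n$.
\end{proof}

\subsubsection{Induction on the dimension}
\begin{proof}[Proof of Theorem \ref{thm:interp}]
The statement is trivial for empty $Z$, and we argue by induction on $\dim Z$. Let $Y$ and $Z'$ be as in Lemma \ref{lem:isol}. The set $W=\overline{Y\setminus Z}\cap\{|y|\le1\}$ is compact and semialgebraic, and $Z\cap W=Z'$. Given $k$, let $k_1>k$ be an order given by Lemma \ref{lem:koszul}. Let $k_2>k_1$ be an order given by Lemma \ref{lem:glue} for $Z$, $W$ and $k_1$.

By Lemma \ref{lem:isol} the induction hypothesis applies to $Z'$. So for $k'$ large and $g\in C^{k'}(K)$, there is a holomorphic $f_1\in\cE^{2k_2}$ such that $g_1=g-f_1|_K$ is $C^{2k_2}$ and $2k_2$-flat on $Z'$. Define
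\[
\widetilde g(x+iy)=\sum_{|\alpha|\le k_2}\partial^\alpha g_1(x)\,\frac{(iy)^\alpha}{\alpha!} .
\]
This function is in $C^{k_2}(T)$ and is $k_2$-flat on $Z'$. In $\db\widetilde g$ all terms cancel except those of degree $k_2$ in $y$, so $\db\widetilde g$ is $(k_2-1)$-flat on $K$.

By Lemma \ref{lem:glue} there is $G\in C^{k_1}(T)$ such that $G-\widetilde g$ is $k_1$-flat on $Z$ and $G$ is $k_1$-flat on $W$. Multiply $G$ by a smooth function of $y$ that equals $1$ near $0$ and has support in $\{|y|<1\}$. Then $\db G$ is $(k_1-1)$-flat on $Z$, on $W$ and on $\{|y|\ge1\}$, hence on $Y$. Lemma \ref{lem:koszul} gives a holomorphic $f_2\in\cE^k$ such that $f_2-G$ is $k$-flat on $Z$. Take $f=f_1+f_2$.
\end{proof}

\section{Non-negative estimators under convex position}\label{sec:pos}
\subsection{Sums of exponentials on extreme points}
Let $Q\subset\R^d$ be a compact convex set with support function $h$. For $x\in Q$ and $\eps>0$ define
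\[
D_{x,\eps}(a)=h(a)-\ip{a,x}+\eps,\qquad
\|\xi\|_{x,\eps}=\max_{|a|=1}\frac{|\ip{a,\xi}|}{D_{x,\eps}(a)} .
\]
Call $Q_\eps$ the closed $\eps$-neighborhood of $Q$. The unit ball of this norm is the Macbeath region $M(x,\eps)=\{\xi:x\pm\xi\in Q_\eps\}$. Comparing denominators gives, for $t\ge1$ and $x,y\in Q$,
\begin{gather}
M(x,\eps)\subseteq M(x,t\eps)\subseteq tM(x,\eps),\label{eq:M1}\\
\|y-x\|_{x,\eps}\le\tfrac12\ \Longrightarrow\ \tfrac12M(x,\eps)\subseteq M(y,\eps)\subseteq\tfrac32M(x,\eps).\label{eq:M2}
\end{gather}
If $Q$ is subanalytic, Lemma \ref{lem:contr} shows that each extreme point $x$ has constants $C_0\ge1$ and $\alpha>0$ for which
\begin{equation}\label{eq:contr}
\|\xi\|_{x,t\eps}\le C_0t^{-\alpha}\|\xi\|_{x,\eps}\qquad\forall\xi\in\R^d,\ \eps>0,\ t\ge1 .
\end{equation}

\begin{lemma}\label{lem:bumps}
Let $A\subseteq Q$ be a non-empty compact set on which (\ref{eq:contr}) holds with common constants. For each $0<\eps\le1$ there are finitely many $x_i\in A$ and $v_i\in\R^d$ such that
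\begin{equation}\label{eq:cap}
\ip{v_i,y-x_i}\le d+1-c\eps^{-\alpha}|y-x_i|\qquad\forall y\in Q,
\end{equation}
and such that $F_\eps(y)=\sum_ie^{\ip{v_i,y-x_i}}$ satisfies
\[
F_\eps\ge e^{-d-1}\ \text{ on }A,\qquad F_\eps(y)\le Ce^{-c\eps^{-\alpha}\dist(y,A)}\ \text{ on }Q .
\]
The constants $c,C$ do not depend on $\eps$.
\end{lemma}
\begin{proof}
a) \emph{One exponential.} Fix $x\in A$ and let $\Pi$ be the polar body of $Q_\eps-x$. Then $0\in\Pi$ and $\|\xi\|_{x,\eps}=\max_{u\in\Pi}|\ip{u,\xi}|$. Let $b$ be the centroid of $\Pi$, and put $v=(d+1)b$. By Minkowski's centroid inequality, \cite{Sch} Section 2.3, the point $b-(u-b)/d=(v-u)/d$ lies in $\Pi$ for every $u\in\Pi$.

For $y\in Q$ and $\xi=y-x$, it follows that $\ip{v,\xi}-\ip{u,\xi}\le d$. Taking $u=0$ gives $\ip{v,\xi}\le d$. Since $\ip{u,\xi}\le1$, we also have $\ip{v,\xi}+\ip{u,\xi}\le d+1$. Together with $b\in\Pi$, this gives
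\begin{equation}\label{eq:two}
-(d+1)\|y-x\|_{x,\eps}\le\ip{v,y-x}\le d+1-\|y-x\|_{x,\eps}.
\end{equation}
Since $\|\xi\|_{x,1}\ge|\xi|/(1+\diam Q)$, (\ref{eq:contr}) with $t=1/\eps$ gives $\|\xi\|_{x,\eps}\ge c\eps^{-\alpha}|\xi|$. So (\ref{eq:cap}) holds for the pair $x,v$.

b) \emph{The net.} Choose a maximal family $x_i\in A$ for which the sets $x_i+\frac13M(x_i,\eps)$ are disjoint. It is finite, because each $M(x,\eps)$ contains the ball of radius $\eps$. Let $v_i$ be the vector that a) assigns to $x_i$. If $x\in A$, then $x+\frac13M(x,\eps)$ meets one of these sets. For that $i$ and every unit vector $a$,
\[
3|\ip{a,x-x_i}|\le D_{x,\eps}(a)+D_{x_i,\eps}(a)\le2D_{x_i,\eps}(a)+|\ip{a,x-x_i}| .
\]
Thus $\|x-x_i\|_{x_i,\eps}\le1$, and (\ref{eq:two}) gives $F_\eps(x)\ge e^{-d-1}$.

c) \emph{The overlap.} Fix $y\in Q$ and $t\ge1$. Put $\tau=(2C_0t)^{1/\alpha}$ and $M=M(y,\tau\eps)$. Suppose that $\|y-x_i\|_{x_i,\eps}\le t$. Then $\|y-x_i\|_{x_i,\tau\eps}\le1/2$ by (\ref{eq:contr}). By (\ref{eq:M2}) and (\ref{eq:M1}),
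\[
x_i\in y+M,\qquad\tfrac{2}{3\tau}M\subseteq M(x_i,\eps).
\]
For these indices the sets $x_i+\frac2{9\tau}M$ are therefore disjoint and contained in $y+2M$. Comparing volumes, there are at most $(9\tau)^d=Ct^{d/\alpha}$ such indices. Summing over integers $t$ gives $\sum_i\exp(-\frac12\|y-x_i\|_{x_i,\eps})\le C$. By (\ref{eq:two}),
\[
F_\eps(y)\le C\exp\bigl(-\tfrac12\min_i\|y-x_i\|_{x_i,\eps}\bigr)\le Ce^{-c\eps^{-\alpha}\dist(y,A)} .\qedhere
\]
\end{proof}

\subsection{Positivity of mixtures}
\begin{theorem}\label{thm:pos}
Assume Hypothesis \ref{hyp:E}, and let $S$ be in convex position. Let $R>0$, and let $\sigma$ be a finite signed measure on $S$ such that $\int e^{\ip{s,v}}d\sigma(s)\ge0$ for all $v\in V$ with $|v|>R$. Then $\sigma\ge0$.
\end{theorem}
\begin{proof}
The set $Q=K-\{b\in\Gamma^*:|b|\le1\}$ is compact, convex and subanalytic. Every signal $s$ is an extreme point of $Q$. Indeed, let $s$ be the midpoint of $x_1-b_1$ and $x_2-b_2$, with $x_i\in K$ and $b_i\in\Gamma^*$. Expand $x_1,x_2$ as convex combinations of signals, and let $a$ be the weight of $s$ in $(x_1+x_2)/2$. If $a<1$, subtracting $as$ and dividing by $1-a$ contradicts convex position. So $x_1=x_2=s$ and $b_1+b_2=0$. Since $\Gamma$ has interior points, $\Gamma^*$ contains no line, and hence $b_1=b_2=0$.

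The set $A_n$ of signals satisfying (\ref{eq:contr}) with $C_0=n$ and $\alpha=1/n$ is closed, and by Lemma \ref{lem:contr} these sets cover $S$. Suppose that $\sigma^-\ne0$. By inner regularity some $A_n$ contains a compact set $A$ with $\sigma^-(A)>0$ and $\sigma^+(A)=0$. Apply Lemma \ref{lem:bumps} to $A$.

Taking $y=x_i-b$ in (\ref{eq:cap}) gives
\[
\dist(v_i,\Gamma)=\max\{-\ip{v_i,b}:b\in\Gamma^*,\ |b|\le1\}\le d+1 .
\]
So there are $v_i'\in V$ with $|v_i'-v_i|$ bounded independently of $i$ and $\eps$. Taking in (\ref{eq:cap}) a signal $y$ with $|y-x_i|\ge\frac12\diam S$ shows that $\min_i|v_i|\to\infty$ as $\eps\to0$. Thus all $|v_i'|>R$ for small $\eps$.

The function $F_\eps'(s)=\sum_ie^{\ip{v_i',s-x_i}}$ then satisfies $\int F_\eps'\,d\sigma\ge0$, and $cF_\eps\le F_\eps'\le CF_\eps$ on $S$. Hence
\[
0<c\,\sigma^-(A)\le\int F_\eps'\,d\sigma^-\le\int F_\eps'\,d\sigma^+\le C\int_{S\setminus A}e^{-c\eps^{-\alpha}\dist(s,A)}\,d\sigma^+(s).
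\]
The right side tends to zero with $\eps$, which is a contradiction.
\end{proof}

\subsection{Construction of the estimators}
\begin{lemma}\label{lem:exact}
Assume Hypothesis \ref{hyp:E}, and let $S$ be in convex position. For each $R>0$, every l.s.c.\ function $f:S\to(0,\infty)$ has an unbiased estimator $\psi\ge0$ that vanishes on $\{|v|\le R\}$.
\end{lemma}
\begin{proof}
The means $s\mapsto\E_s\psi$ of the bounded estimators $\psi\ge0$ that vanish on $\{|v|\le R\}$ form a convex cone in $C(S)$. Let a signed measure $\sigma$ be non-negative on this cone. By Fubini's theorem, $\int e^{\ip{s,v}-\kappa(s)}d\sigma(s)\ge0$ for $m$-almost every $v$ with $|v|>R$. By continuity this holds for all such $v$ in $V$, so $\sigma\ge0$ by Theorem \ref{thm:pos}. By the Hahn--Banach theorem, the closure of the cone contains every non-negative continuous function.

Let $f>0$ be continuous. Approximating $3f/4$, we find such an estimator $\psi_1$ with $0<f(s)-\E_s\psi_1\le f(s)/2$ on $S$. Repeat this with the remainder, which is again positive and continuous. By monotone convergence $\psi=\sum_n\psi_n$ is finite almost everywhere and has mean $f$.

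If $f$ is l.s.c., the positive continuous functions $(1-2^{-n})\min_{s'\in S}\{f(s')+n|s-s'|\}$ increase strictly to $f(s)$. So $f$ is a sum of countably many positive continuous functions, and their estimators may be added.
\end{proof}

\section{Equivalent formulations}\label{sec:main}
\subsection{Main Theorems}
\begin{theorem}[First Main Theorem]\label{thm:main1}
Let $X\sim N(s,I)$, with $s$ in a compact semialgebraic set $S$. The following statements are equivalent.
\begin{enumerate}
\item Every open face of $\conv S$ contains finitely many signals.
\item There is $k$ such that the restriction to $S$ of every $g\in C^k(\R^d,\R^{d_P})$ has an unbiased estimator with $\sup_{s\in S}\E_s|\psi|<\infty$.
\item The restriction to $S$ of every $C^\infty$ function is estimable.
\item The restriction to $S$ of every rational function without real poles is estimable.
\end{enumerate}
\end{theorem}
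\begin{proof}
The implications 2) $\Rightarrow$ 3) $\Rightarrow$ 4) are immediate, and 4) $\Rightarrow$ 1) is Lemma \ref{lem:rational}. For 1) $\Rightarrow$ 2) we may take $g$ scalar and $K$ with non-empty interior. Apply Theorem \ref{thm:interp} with $Z=S$ to $e^{|x|^2/2}g(x)$, and then item 1 of Lemma \ref{lem:dbar}. For $k$ large this gives $\rho$ with
\[
\int\rho(v)e^{\ip{v,s}}dv=e^{|s|^2/2}g(s),\qquad|\rho(v)|e^{\ip{v,s}}\le C(1+|v|)^{-d-1}\qquad\forall s\in S .
\]
By (\ref{eq:mean}), $\psi(v)=(2\pi)^{d/2}e^{|v|^2/2}\re\rho(v)$ is the required estimator.
\end{proof}

\begin{theorem}[Second Main Theorem]\label{thm:main2}
Assume Hypothesis \ref{hyp:E}, and fix a norm $\|\cdot\|$ on $\R^{d_P}$. The following statements are equivalent.
\begin{enumerate}
\item The set $S$ is in convex position.
\item On each set of at most $d+2$ signals, every positive function has a non-negative unbiased estimator.
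\item Every positive continuous function on $S$ has a non-negative unbiased estimator.
\item Every l.s.c.\ function $S\to(0,\infty)$ has a non-negative unbiased estimator.
\item For every continuous $g:S\to\R^{d_P}$, every bounded estimator $\delta$ and all $R,\eps>0$, there is an unbiased estimator $\psi$ of $g$ that equals $\delta$ on $\{|v|\le R\}$ and satisfies
\[
\E_s\|\psi-\delta\|\le\|\E_s\delta-g(s)\|+\eps\qquad\forall s\in S .
\]
\end{enumerate}
When they hold, an arbitrary $g:S\to\R^{d_P}$ is estimable if and only if each component is a difference of two finite l.s.c.\ functions. Its estimator may be chosen to agree with any given bounded estimator on any given ball.
\end{theorem}
\begin{proof}
Lemma \ref{lem:exact} gives 1) $\Rightarrow$ 4), the implications 4) $\Rightarrow$ 3) $\Rightarrow$ 2) are immediate, and 2) $\Rightarrow$ 1) follows from Lemma \ref{lem:dom}. That lemma also gives 5) $\Rightarrow$ 1): take $\delta=0$, a function $g$ that vanishes at the $s_i$ but not at $s$, and $\eps$ small.

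For 1) $\Rightarrow$ 5), let $b(s)=g(s)-\E_s\delta$. There are finitely many vectors $u_j$ and continuous functions $f_j>0$ with
\[
b=\sum_jf_ju_j,\qquad\sum_jf_j\|u_j\|\le\|b\|+\eps .
\]
To see this, approximate $b$ by $\sum_j\chi_j\,b(s_j)$, where $\chi_j$ is a fine partition of unity and $s_j$ lies in the support of $\chi_j$. Write the small remainder using the positive and negative parts of its coordinates. Then replace each term $fu$ by $(f+\eta)u+\eta(-u)$, with $\eta>0$ small. If $\psi_j$ is the estimator of $f_j$ from Lemma \ref{lem:exact}, then $\psi=\delta+\sum_j\psi_ju_j$ satisfies 5).

If $\psi$ is unbiased for a scalar $g$, then $g(s)=\E_s\psi^+-\E_s\psi^-$ is a difference of finite l.s.c.\ functions. Conversely, if $g$ is such a difference, so is $g(s)-\E_s\delta$ for bounded $\delta$. Since $S$ is compact, adding a constant makes both terms positive. Apply Lemma \ref{lem:exact} to each, and add the difference of the two estimators to $\delta$.
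\end{proof}

\begin{observation}\label{obs:subset}
The conclusion of Theorem \ref{thm:pos} passes to compact subsets of $S$, and the constructions above use nothing else. So all the conclusions of Theorem \ref{thm:main2} hold for any compact subset, however irregular, of a compact subanalytic set in convex position.
\end{observation}

The next corollary is the counterpart at $r=1$ of the minimum variance problem.

\begin{corollary}[Mean absolute error]
Assume Hypothesis \ref{hyp:E}, let $S$ be in convex position, and let $g$ be continuous. Then
\[
\inf_{\psi\ \mathrm{unbiased}}\ \sup_s\,\E_s\|\psi-g(s)\|=\inf_{\delta\ \mathrm{bounded}}\ \sup_s\,\bigl\{\E_s\|\delta-g(s)\|+\|\E_s\delta-g(s)\|\bigr\}.
\]
This is at most twice the minimax mean absolute error over all estimators. At a single signal $s_T$, the infimum of $\E_{s_T}\|\psi-g(s_T)\|$ over unbiased $\psi$ is zero.
\end{corollary}
\begin{proof}
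Call $R_\delta(s)$ the expression in braces. Item 5) gives an unbiased $\psi$ with $\E_s\|\psi-g(s)\|\le R_\delta(s)+\eps$ on $S$. This proves one inequality and, with the constant $\delta=g(s_T)$, the last claim.

For any estimator $\psi$ put $\delta_n=\psi\,1\{\|\psi\|\le n\}$. By Dini's theorem, $\eta_n=\sup_s\|g(s)\|\,\PP_s(\|\psi\|>n)\to0$. If $\psi$ is unbiased, then $R_{\delta_n}(s)\le\E_s\|\psi-g(s)\|+2\eta_n$, which proves the other inequality. For arbitrary $\psi$, Jensen's inequality gives $R_{\delta_n}(s)\le2\E_s\|\psi-g(s)\|+2\eta_n$.
\end{proof}

\subsection{Applications}
\begin{corollary}[Signals of known energy]
In the Gaussian case let $S$ be any compact subset of a sphere. The estimable scalar functions are exactly the differences of finite l.s.c.\ functions. In particular, let
\[
s_l=a\,e^{i(\omega l+\phi)},\qquad0\le l<n,\qquad(\omega,\phi)\in[0,2\pi)^2,
\]
with $n\ge2$ and $a>0$ known. Then $(\omega,\phi)$ has an estimator that is unbiased on all of $[0,2\pi)^2$. No unbiased estimator of $\omega$ or of $\phi$ has a finite moment of order $r>1$ at any parameter.
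\end{corollary}
\begin{proof}
A sphere is in convex position, so Observation \ref{obs:subset} applies. The argument, with values in $[0,2\pi)$, is l.s.c.\ on the circle, and $\phi=\arg s_0$, $\omega=\arg(s_1/s_0)$. By Lemma \ref{lem:analytic}, an estimator with a higher moment has a mean that is analytic and periodic in $(\omega,\phi)\in\R^2$. Such a function cannot equal $\omega$ or $\phi$ on an open set.
\end{proof}

By the Main Theorem of \cite{CF}, the Barankin bound matrices of this model are unbounded at every parameter.

\begin{observation}
Knowledge of the amplitude is essential. Let $S\subset\R^2$ contain an open disc that avoids the origin, and suppose that an estimator is unbiased there for a branch of the phase. Its mean (\ref{eq:mean}) then satisfies $e^{2if(z)}(z_1-iz_2)=z_1+iz_2$ on the whole tube over the disc. At $z=(x_1-ix_2,\,x_2+ix_1)$ the right side vanishes and the left side does not.
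\end{observation}

\begin{corollary}[One parameter]
Under Hypothesis \ref{hyp:G}, let $S$ be the image of a compact interval by a real analytic map. Every smooth function is estimable if and only if $S$ lies in the relative boundary of its convex hull.
\end{corollary}
\begin{proof}
If the curve meets the relative interior of $K$, it does so in infinitely many points. Every other face lies in the zero set of an affine function that is not identically zero on $K$, and such a function has finitely many zeros on the curve. Apply Theorem \ref{thm:main1}.
\end{proof}

The following model does not have constant energy, and its signals are not in convex position, once there are two or more sources.

\begin{corollary}[Point sources]
Let $a_1,\dots,a_J>0$ be known, let $n\ge J$, and observe in Gaussian noise
\[
s_l(\theta)=\sum_{j=1}^Ja_je^{il\theta_j},\qquad1\le l\le n,\qquad\theta\in[0,2\pi]^J .
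\]
Every smooth function of the signal is estimable. On any compact subset of $\{0<\theta_1<\dots<\theta_J<2\pi\}$, the vector $\theta$ has an unbiased estimator.
\end{corollary}
\begin{proof}
Fix $\theta$ and let $q(t)=\prod_j(1-\cos(t-\theta_j))$, a trigonometric polynomial of degree $J$. Then $\sum_ja_jq(\theta_j')$ is a non-negative affine function of $s(\theta')$. It vanishes exactly when every $\theta_j'$ is one of $\theta_1,\dots,\theta_J$ modulo $2\pi$. So $s(\theta)$ lies in a face with at most $J^J$ signals, and Theorem \ref{thm:main1} applies. The same zero set shows that $s$ is one-to-one on ordered configurations, and a Vandermonde determinant shows that it is an immersion there. On a compact set of such configurations, $\theta$ is therefore the restriction of a smooth function of $s$.
\end{proof}

\begin{corollary}[Known total intensity or power]
The conclusions of Theorem \ref{thm:main2} hold for independent Poisson counts whose positive means range over a compact set and have a known sum. They also hold for $n\ge p$ independent $N(0,\Sigma)$ vectors in $\R^p$, when $\Sigma$ ranges over a compact set of positive definite matrices with known trace.
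\end{corollary}
\begin{proof}
In the first case $s$ is the vector of logarithms of the means, and we put $\Psi(s)=\sum_le^{s_l}$. In the second case $X$ is the Wishart matrix, $s=-\Sigma^{-1}/2$, and we put $\Psi(s)=\operatorname{tr}\bigl((-s)^{-1}\bigr)$. In both cases $\Gamma^*=\Gamma$, and $\Psi$ is analytic, strictly convex, and strictly increasing along $\Gamma^*$. So its level sets are in convex position. The set $S$ lies in a compact subanalytic part of one of them, and Observation \ref{obs:subset} applies.
\end{proof}

\begin{observation}
Outside convex position, no criterion for an individual non-smooth $g$ is obtained. When the finite face condition fails, some smooth functions, such as polynomials in $s$, remain estimable, and these are not classified here. Theorem \ref{thm:main1} is proved only for semialgebraic sets, because Lemma \ref{lem:koszul} uses global defining polynomials.
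\end{observation}

\appendix
\section{Appendix}
\begin{lemma}\label{lem:bary}
Let $K\subset\R^d$ be compact and convex with non-empty interior. There is a smooth map $a:\R^d\to K$, with bounded derivatives of each order, such that $\ip{v,x-a(v)}\le d$ for all $x\in K$.
\end{lemma}
\begin{proof}
Let $a(v)$ be the mean of the probability density on $K$ proportional to $e^{\ip{v,w}}$. Its derivatives are cumulants of a law on $K$, so they are bounded. For $x\in K$ the sets $t(K-x)$ increase with $t>0$. Hence
\[
t^d\int_Ke^{t\ip{v,w-x}}dw=\int_{t(K-x)}e^{\ip{v,w}}dw
\]
is non-decreasing. Its logarithmic derivative at $t=1$ is $d+\ip{v,a(v)-x}$.
\end{proof}

\begin{lemma}\label{lem:peak}
Let $K$ be compact, convex and semialgebraic, and let $x_0$ belong to a face $F$. There is $L'$ such that, for every large $\Lambda$, some $v$ with $|v|\le\Lambda^{L'}$ satisfies
\[
\ip{v,x-x_0}\le1-\Lambda\dist(x,F)\qquad\forall x\in K .
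\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the convex hull of $\{(x,u):x\in K,\ u\ge-\Lambda\dist(x,F)\}$. It is the sum of a compact set and a vertical half-line, so it is closed. A convex combination in $K$ that equals $x_0$ involves only points of $F$. Thus $(x_0,0)\in\Omega$ and $(x_0,-1)\notin\Omega$. A hyperplane strictly separating $(x_0,-1)$ from $\Omega$ cannot be vertical, so for some $v$ we have $u\ge-1+\ip{v,x-x_0}$ on $\Omega$. This is the required inequality. The least norm of an admissible $v$ is a semialgebraic function of $\Lambda$, and (F1) gives the bound.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $Z,W\subset T$ be compact and semialgebraic. For every $k$ there is $k'$ such that, if $u\in C^{k'}(T)$ is $k'$-flat on $Z\cap W$, there is $G\in C^k(\CC^d)$ with $G-u$ $k$-flat on $Z$ and $G$ $k$-flat on $W$.
\end{lemma}
\begin{proof}
Prescribe the derivatives of order at most $k$ as those of $u$ on $Z$ and as zero on $W$. By Whitney's extension theorem, \cite{Mal} Chapter I, it suffices that for each $|\alpha|\le k$ the Taylor remainder of the $\alpha$-th derivative between two points $a,b$ of $Z\cup W$ be $o(|a-b|^{k-|\alpha|})$, uniformly. For two points of $Z$ this is Taylor's formula on the convex set $T$. For two points of $W$ it is trivial.

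Let $a\in Z$ and $b\in W$. If $Z\cap W$ is empty, $|a-b|$ is bounded below. Otherwise (F2) gives $\dist(a,Z\cap W)^L\le C\dist(a,W)\le C|a-b|$. So the derivatives of $u$ at $a$ of order at most $k$ are $O(|a-b|^{(k'-k)/L})$. This is $o(|a-b|^k)$ when $k'>k(L+1)$.
\end{proof}

\begin{lemma}\label{lem:contr}
If $x$ is an extreme point of a compact convex subanalytic set $Q$, then (\ref{eq:contr}) holds for some $C_0\ge1$ and $\alpha>0$.
\end{lemma}
\begin{proof}
Write $\|\cdot\|_\eps$ for $\|\cdot\|_{x,\eps}$. Since $x$ is extreme, the compact sets $M(x,\eps)$ decrease to $\{0\}$ as $\eps\to0$. Let $\R^j$ be the span of $e_1,\dots,e_j$, and let $d_j(\eps)$ be the distance from $e_j$ to $\R^{j-1}$ in the norm $\|\cdot\|_\eps$. Then $d_j(\eps)\to\infty$ as $\eps\to0$. By (F1) and (\ref{eq:M1}), $d_j(\eps)$ is comparable to $\eps^{-q}$ on $(0,1]$ for some $q>0$. It is comparable to $1/\eps$ on $[1,\infty)$. Hence, for some $\alpha>0$,
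\[
d_j(t\eps)\le Ct^{-\alpha}d_j(\eps)\qquad\forall\eps>0,\ t\ge1 .
\]

Suppose that (\ref{eq:contr}) holds on $\R^{j-1}$. After adjusting constants, we may assume it holds with the same $C$ and $\alpha$. Let $\xi\in\R^j$ with $\|\xi\|_\eps=1$, so that $|\xi_j|d_j(\eps)\le1$. Write $\xi=\xi'+\xi''$, where $\xi'$ is a nearest point of $\R^{j-1}$ in the norm $\|\cdot\|_{t\eps}$. Then
\[
\|\xi''\|_{t\eps}=|\xi_j|\,d_j(t\eps)\le\min(1,Ct^{-\alpha}),\qquad\|\xi'\|_{t\eps}\le2 .
\]
Therefore $\|\xi\|_{t^2\eps}\le\|\xi'\|_{t^2\eps}+\|\xi''\|_{t\eps}\le3Ct^{-\alpha}$. This is (\ref{eq:contr}) on $\R^j$ with exponent $\alpha/2$. Induction from $j=0$ completes the proof.
\end{proof}

\end{document}
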